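# Naming the Witness: The Cost of "Convex Until Proven Guilty" Without Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of either finding a point where a smooth function has small gradient, or exhibiting two points that violate strong convexity. Carmon, Duchi, Hinder and Sidford solve it at the accelerated rate $\sqrt\kappa$, where $\kappa$ is the presumed condition number, by monitoring function values. We ask what it costs with gradients alone. To reduce the gradient norm by a factor $e^{\ell}\ge\kappa^2$, deterministic methods need $\Theta((\kappa\ell)^{2/3}+\sqrt\kappa\,\ell)$ gradients, while a randomized method needs only $O(\sqrt\kappa\,\ell)$. Thus function values and randomness each give a polynomial speedup on a smooth, dimension-free problem. With stochastic gradients of variance $\nu^2$, we find an $\epsilon$-stationary point or a violating pair in $\tilde O(\sqrt\kappa+\nu^2/\epsilon^2)$ queries, the same cost as when strong convexity is promised.

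## 1 Introduction

Accelerated gradient descent (AGD) minimizes a smooth, strongly convex function without ever evaluating it (Nesterov, 1983). Carmon et al. (2017) showed that AGD is also useful when convexity is only presumed. Either it converges at its usual rate, or two points of its trajectory witness that the presumption is false. The segment between them supplies the negative curvature behind their accelerated non-convex method.

The procedure that identifies the two points reads function values, and it needs exact gradients. Neither requirement is obviously necessary. If AGD fails to converge, its gradients alone prove that the function is not strongly convex. But this proof involves the whole trajectory, and it does not say where convexity fails. We determine the cost of finding out.

### 1.1 Problem setting

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. We make no convexity assumption. Fix $0<\sigma\le L$, and write $\kappa=L/\sigma$ and
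$$B(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle-\tfrac\sigma2\|u-v\|^2 .$$
An unordered pair $\{u,v\}$ is a *witness* if $B(u,v)<0$ or $B(v,u)<0$.

We are given $L$, $\sigma$, a starting point whose gradient has norm at most $G$, and an accuracy $\epsilon$ with $\ell:=\log(G/\epsilon)\ge1$. The problem is to
$$\text{find } x \text{ with } \|\nabla f(x)\|\le\epsilon,\quad\text{or find a witness.}\tag{1}$$

Algorithms may query gradients only. We count queries, including one for the starting point and one for each output point, and we seek bounds independent of $d$.

### 1.2 Our contributions

**The deterministic exponent is $2/3$.** For $\kappa\ge16$ and $G/\epsilon\ge\kappa^2$, the deterministic complexity of (1) is
$$\Theta\big((\kappa\ell)^{2/3}+\sqrt\kappa\,\ell\big),$$
with absolute constants (Theorems 2 and 3). The reason is that $n$ deterministic queries cannot tell a gradient field from a field with a rotational part of size $L/n$. A rotation of this size is enough to spoil acceleration.

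**No bounded list of suspects restores acceleration.** Suppose the algorithm need only output $m$ points, some two of which form a witness. It still needs $\Omega(\kappa^{m/(2m-1)})$ queries (Theorem 3). The optimal exponent tends to $1/2$ as $m$ grows (Proposition 2), but we do not determine it for $m\ge3$.

**Randomness replaces function values.** A randomized method solves (1) with probability $1-p$ in $O(\sqrt\kappa(\ell+\log\frac1p))$ queries (Theorem 1). Its trajectory is deterministic, and it uses randomness only to locate the witness.

**The dichotomy survives noise.** With unbiased gradients of variance $\nu^2$, we solve (1) in $\tilde O(\sqrt\kappa+\nu^2/\epsilon^2)$ queries (Theorem 4). Strongly convex functions have no witnesses, so the lower bounds for them apply, and this is optimal up to logarithmic factors.

### 1.3 Related work

Problem (1) and its solution with function values are due to Carmon et al. (2017). Hinder (2018) carries their strategy over to cutting plane methods. With a Lipschitz Hessian, gradients alone suffice for non-convex acceleration (Li and Lin, 2023), and stochastic gradients suffice for finding negative curvature (Allen-Zhu and Li, 2018). We assume only a Lipschitz gradient, as the original dichotomy does.

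In dimension-free smooth optimization, the standard rates hold with or without randomness. This is known for convex problems (Woodworth and Srebro, 2016) and for stationary points (Carmon et al., 2020). It was recently shown for the exponents $7/4$ and $5/3$ of Carmon et al. (2017) as well (Zhou, 2026; Zhou et al., 2026).

The closest separations we know concern other settings. Chewi et al. (2023) show that randomness and function values both help to find stationary points in one dimension, and Zhou and Suzuki (2026) study this under higher-order smoothness. Jordan et al. (2023) establish roles for both in non-smooth optimization. We know of no earlier treatment of (1) without function values.

Our proofs borrow several ideas:

- Running online gradient descent on a clipped velocity comes from Cutkosky et al. (2023).
- Our sequence of shrinking radii parallels the recursive regularization used to make gradients small under convexity (Allen-Zhu, 2018; Foster et al., 2019; Lan et al., 2023). Foster et al. establish the sample complexity $\tilde\Theta(\nu^2/\epsilon^2)$ in that setting.
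- The outer loop in Section 3.2 is a variant of the hybrid proximal extragradient method (Solodov and Svaiter, 1999).
- The lower bound uses the resisting rotation of Nemirovski and Yudin (1983), cyclic monotonicity (Rockafellar, 1966), and its relation to numerical ranges (Asplund, 1970). Azizian et al. (2020) study how the shape of a complex spectrum limits acceleration in games.

### 1.4 Preliminaries and notation

Norms are Euclidean, $t_+=\max\{t,0\}$, and $\Pi_D$ is the projection onto the ball of radius $D$ about the origin. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of $\ell$, $\log(2\kappa)$ and $\log(2+\nu/\epsilon)$.

Adding $B(u,v)$ and $B(v,u)$ shows that
$$\langle\nabla f(u)-\nabla f(v),u-v\rangle<\sigma\|u-v\|^2\quad\Longrightarrow\quad\{u,v\}\text{ is a witness.}\tag{2}$$
Also, $B$ does not change if we replace $f$ by $f+\frac\omega2\|\cdot-p\|^2$ and $\sigma$ by $\sigma+\omega$. A witness for the regularized function is therefore a witness for $f$.

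## 2 Algorithm components

Our upper bounds share two components. The first is a momentum method with bounded velocity. The second uses it to shrink the gradient tenfold, and leaves usable evidence when it fails.

To avoid repeating the analysis, we allow noise from the start. A query at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is freshly drawn with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\nu^2$. Sections 3 and 4 take $\nu=0$.

### 2.1 Momentum with bounded velocity

**Algorithm 1.** Epoch$(y_0,r,T,\gamma)$

1. Set $D=r/T$, $\eta=(2L+\nu\sqrt T/D)^{-1}$ and $v_0=0$.
2. For $t=1,\dots,T$:
   - Set $x_t=y_{t-1}+v_{t-1}$ and query $\hat g_t=\nabla f(x_t)+\xi_t$.
   - Set $v_t=\Pi_D(v_{t-1}-\eta\hat g_t)$ and $y_t=y_{t-1}+v_t$.
   - If $\|\hat g_1+\dots+\hat g_t\|>\gamma T$, return $y_t$ and call the epoch *steep*.
3. Return $y_T$ and call the epoch *flat*.

Let $\tau\le T$ be the number of steps taken, and write $g_t=\nabla f(x_t)$. The epoch moves a distance at most $r$. We call $(y_{t-1},x_t)$ a *short pair*. It has length at most $D$, and its *defect* is
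$$e_t=\big(f(x_t)+\langle g_t,y_{t-1}-x_t\rangle-f(y_{t-1})\big)_+ .$$
Defects vanish when $f$ is convex. We collect all other errors in
$$W=\frac{D^2}{2\eta}+\eta\sum_{t\le\tau}\|\xi_t\|^2+2\max_{k\le\tau}\Big|\sum_{t\le k}\langle\xi_t,v_{t-1}\rangle\Big|+D\max_{k\le\tau}\Big\|\sum_{t\le k}\xi_t\Big\| .\tag{3}$$
When $\nu=0$ we have $W=LD^2$.

**Lemma 1.** *Let $E=\sum_{t\le\tau}e_t$ and $\gamma'=\gamma+W/r$.*

*(a) If the epoch is steep, then $f(y_\tau)\le f(y_0)-\gamma r+W+E$.*

*(b) For every $t\le\tau$, we have $f(y_\tau)\le f(x_t)+W+E$.*

*(c) If the epoch is flat, then $\|\nabla f(y_T)\|\le\gamma'+2Lr$, and for every $w$,*
$$\frac1T\sum_{t=1}^T\langle g_t,x_t-w\rangle\le\gamma'\,(3r+\|w-y_T\|).$$

*Proof.* Put $\Delta_t=v_t-v_{t-1}=y_t-x_t$. Smoothness and the definition of $e_t$ give
$$f(y_t)-f(y_{t-1})\le\langle g_t,v_t\rangle+\tfrac L2\|\Delta_t\|^2+e_t .$$
For any $b$ with $\|b\|\le D$, the projection step satisfies
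$$2\eta\langle\hat g_t,v_t-b\rangle\le\|v_{t-1}-b\|^2-\|v_t-b\|^2-\|\Delta_t\|^2 .\tag{4}$$
We combine these using $-\langle\xi_t,\Delta_t\rangle\le\eta\|\xi_t\|^2+\|\Delta_t\|^2/(4\eta)$ and $L/2\le1/(4\eta)$:
$$f(y_t)-f(y_{t-1})\le\langle\hat g_t,b\rangle+\frac{\|v_{t-1}-b\|^2-\|v_t-b\|^2}{2\eta}-\langle\xi_t,v_{t-1}\rangle+\eta\|\xi_t\|^2+e_t .\tag{5}$$

For (a), sum (5) over the epoch, with $b$ of length $D$ pointing opposite to $\sum_{t\le\tau}\hat g_t$.

For (b), take $b=v_{t-1}$ in (4) to get $\langle\hat g_t,\Delta_t\rangle\le-\|\Delta_t\|^2/\eta$. Smoothness then gives $f(y_t)\le f(x_t)+\eta\|\xi_t\|^2$. Now add (5) with $b=0$ for the steps $t+1,\dots,\tau$.

For (c), flatness and (3) show that the partial sums $\Gamma_k=g_1+\dots+g_k$ have norm at most $\gamma'T$. Since $\|x_t-y_T\|\le2r$, the gradient at $y_T$ is within $2Lr$ of $\Gamma_T/T$, which proves the first claim. Set $x_{T+1}=y_T$. Then $\|x_k-x_{k+1}\|\le3D$ for all $k$, and the second claim follows from
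$$\sum_{t=1}^T\langle g_t,x_t-w\rangle=\sum_{k=1}^T\langle\Gamma_k,x_k-x_{k+1}\rangle+\langle\Gamma_T,y_T-w\rangle .\qquad\blacksquare$$

### 2.2 Shrinking the gradient or stalling

For a convex function, a flat epoch limits the slope at which we can descend afterwards. Many steep epochs at a slightly higher threshold are therefore evidence against convexity. The next algorithm uses this at a decreasing sequence of radii.

Given a bound $G$ on the current gradient norm, let $\bar\gamma=G/20$, and let $S$ be the least integer with $4^S\ge4\kappa$. For $1\le s\le S$ set
$$r_s=\frac{\bar\gamma}{4^s\sigma},\qquad a_s=\frac{\bar\gamma}{s(s+1)},\qquad\gamma_s=a_1+\dots+a_s,\qquad K_s=3200\,s(s+1),$$
$$T_s=\Big\lceil15\sqrt{Lr_s/a_s}+(1600M\nu/a_s)^2\Big\rceil .$$
The confidence parameter $M$ matters only when $\nu>0$.

**Algorithm 2.** Shrink$(f,y,G,L,\sigma)$

1. For each stage $s=1,\dots,S$:
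   - Repeat $y\leftarrow$ Epoch$(y,r_s,T_s,\gamma_s)$ until an epoch is flat.
   - If the first $K_s$ epochs of the stage are all steep, stop and report a *stall*.
2. Return $y$.

Call an epoch of stage $s$ *accurate* if $W\le a_sr_s/100$. When $\nu=0$, every epoch is accurate. In that case $T_s=O(1+s2^{-s}\sqrt\kappa)$, and hence
$$\sum_sK_sT_s=O(\sqrt\kappa),\qquad\max_sK_sT_s^2=O(\kappa).\tag{6}$$

Suppose that Shrink stalls in stage $s$ at the point $w$. Write $a,r,K,T$ for the parameters of that stage, and put $D=r/T$ and $R=Kr$. There are two kinds of candidate witnesses, and each has a score that depends only on gradients.

**Long candidates.** Let $\mathcal X$ be the list of query points of the flat epoch of stage $s-1$. If $s=1$, let it consist of the input point. For $x\in\mathcal X$, the pair $\{w,x\}$ has score
$$\phi(x)=\frac1R\Big(\langle\nabla f(x),w-x\rangle+\frac\sigma2\|w-x\|^2\Big)+\gamma_s-\frac a2 .$$

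**Probes.** Let $\mathcal P$ be the list of short pairs of that flat epoch, if there is one, and of the $K$ steep epochs. For $(u,x)\in\mathcal P$ and $\theta\in[0,1]$, put $z=x+\theta(u-x)$. The pair $\{z,x\}$ has score
$$\psi=-\frac1D\langle\nabla f(z)-\nabla f(x),u-x\rangle .$$
A *random probe* draws $(u,x)$ and $\theta$ uniformly. By (2), every probe with $\psi>0$ is a witness.

**Proposition 1.** *Suppose that the input of Shrink satisfies $\|\nabla f(y)\|\le G$ and that all epochs are accurate. If Shrink returns a point, its gradient has norm at most $G/10$. If it stalls, then:*

*(a) $|\mathcal P|\le2KT$. Both $|\psi|$ and its Lipschitz constant in $\theta$ are $O(aT)$.*

*(b) The mean of $\phi$ over $\mathcal X$ is at least $a/4$.*

*(c) If a random probe has $\mathbb E\psi_+\le a/8$, then $B(w,x)<0$ for every $x\in\mathcal X$ with $\phi(x)\ge0$.*

*Proof.* In an accurate epoch of stage $s$ we have $\gamma'\le\gamma_s+a_s/100\le\bar\gamma$. If Shrink returns a point, Lemma 1(c) bounds its gradient norm by $\bar\gamma+2Lr_S\le2\bar\gamma=G/10$.

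Now suppose it stalls. For $s\ge2$, consecutive stages satisfy
$$r_{s-1}=4r,\qquad a_{s-1}\le3a,\qquad T/9\le T_{s-1}\le2T .$$
So $|\mathcal P|\le(K+2)T$, and all pairs in $\mathcal P$ have length at most $36D$. Thus $|\psi|$ and its Lipschitz constant are at most $36^2LD$. Since $LD=Lr/T\le aT/225$, part (a) follows.

For (b), first let $s\ge2$. The point $w$ is within $R$ of the end of the flat epoch. That epoch has $\gamma'\le\min\{\bar\gamma,\gamma_{s-1}+3a/100\}$. By Lemma 1(c), the mean of $\phi$ is at least
$$\gamma_s-\frac a2-\gamma'\Big(1+\frac{12}K\Big)\ge\frac a2-\frac{3a}{100}-\frac{12a}{3200}\ge\frac a4 .$$
If $s=1$, then $\gamma_1=a=\bar\gamma/2$ and $R=1600\bar\gamma/\sigma$. Minimizing over $w$ gives $\phi\ge a/2-G^2/(2\sigma R)=a/4$.

For (c), the defect of a pair in $\mathcal P$ equals $(D\int_0^1\psi\,d\theta)_+$. The total defect is therefore at most
$$|\mathcal P|\,D\;\mathbb E\psi_+\le2R\,\mathbb E\psi_+\le aR/4 .$$
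The errors $W$ of these epochs sum to at most $(K+12)ar/100\le aR/50$. Apply Lemma 1(b) to the flat epoch, if there is one, and Lemma 1(a) to the steep epochs. For every $x\in\mathcal X$ we obtain
$$f(w)-f(x)\le-\gamma_sR+\frac{aR}{50}+\frac{aR}4 .$$
Hence $B(w,x)\le aR\,(\frac1{50}+\frac14-\frac12)-R\,\phi(x)$, which is negative when $\phi(x)\ge0$. $\blacksquare$

## 3 Finding witnesses with exact gradients

Proposition 1 tells us what to do after a stall. We look for a probe with positive score. If we can rule out $\mathbb E\psi_+>a/8$, we output the long candidate with the largest score. Randomized and deterministic methods differ in the cost of this test.

### 3.1 Random probes

**Theorem 1.** *For every $p\in(0,1)$, a randomized algorithm solves (1) with probability at least $1-p$ using $O(\sqrt\kappa\,(\ell+\log\frac1p))$ gradient queries.*

*Proof.* Call Shrink repeatedly with the bounds $G,G/10,G/100,\dots$. By (6), each call costs $O(\sqrt\kappa)$ queries. After $O(\ell)$ calls we have either an $\epsilon$-stationary point or a stall.

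After a stall, evaluate $O(T\log\frac2p)$ independent random probes. Output one with positive score if there is one. Otherwise output the long candidate with the largest score, which is positive by Proposition 1(b).

If $\mathbb E\psi_+\le a/8$, the output is always a witness. If $\mathbb E\psi_+>a/8$, then Proposition 1(a) shows that each probe is positive with probability $\Omega(1/T)$, so all of them miss with probability at most $p$. Finally, $T=O(\sqrt\kappa)$. $\blacksquare$

### 3.2 Deterministic probes

Without randomness we inspect every short pair on a grid.

**Corollary 1.** *A deterministic procedure, given $y$, either finds $y'$ with $\|\nabla f(y')\|\le\|\nabla f(y)\|/10$ in $O(\sqrt\kappa)$ queries, or finds a witness in $O(\kappa)$ queries.*

*Proof.* If $\nabla f(y)=0$, return $y$. Otherwise run Shrink with $G=\|\nabla f(y)\|$. After a stall, probe each pair in $\mathcal P$ at $O(T)$ equally spaced values of $\theta$. By (6), this takes $O(KT^2)=O(\kappa)$ queries.

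A positive probe is a witness. If there is none, Proposition 1(a) gives $\psi\le a/8$ everywhere, provided the constant in the grid size is large enough. The best long candidate is then a witness by Proposition 1(b,c). $\blacksquare$

The expensive outcome occurs at most once, because it ends the search. We can lower its cost by applying Corollary 1 to better conditioned proximal subproblems, at the price of solving more of them.

**Algorithm 3.** Parameter $\omega\in[\sigma,L]$.

1. Let $y_0=p_0$ be the starting point, and set $g_0=\nabla f(y_0)$.
2. For $k=1,2,\dots$:
   - Apply Corollary 1 at $y_{k-1}$ to $F_k=f+\frac\omega2\|\cdot-p_{k-1}\|^2$, with constants $L+\omega$ and $\sigma+\omega$. Return its witness, if any. Otherwise call its output $y_k$ and set $g_k=\nabla f(y_k)$.
   - If $\|g_k\|\le\epsilon$, return $y_k$.
   - If two of $y_0,\dots,y_k$ satisfy the inequality in (2), return them.
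   - Set $p_k=y_k-\nabla F_k(y_k)/(\omega+\sigma)$.

**Lemma 2.** *Let $\rho=1+\sigma/\omega$. If Algorithm 3 completes $n$ iterations without stopping, then $\|g_n\|\le2\kappa G\rho^{-(n-1)/2}$.*

*Proof.* Put $b_k=\omega(y_k-p_{k-1})$ and $\delta_k=\nabla F_k(y_k)=g_k+b_k$. For $1\le k\le n$ let $\lambda_k=\rho^{k-1}$, and define
$$\Sigma_b=\sum_{k=1}^n\lambda_k\|b_k\|^2,\qquad\Sigma_\delta=\sum_{k=1}^n\lambda_k\|\delta_k\|^2 .$$
Completing the square gives, for every $w$,
$$\langle g_k,w-y_k\rangle+\frac\sigma2\|w-y_k\|^2+\frac\omega2\|w-p_{k-1}\|^2=\frac{\|b_k\|^2}{2\omega}-\frac{\|\delta_k\|^2}{2\rho\omega}+\frac{\rho\omega}2\|w-p_k\|^2 .$$
Multiplying by $\lambda_k$ and summing, we get
$$\sum_{k=1}^n\lambda_k\Big(\langle g_k,y_k-w\rangle-\frac\sigma2\|y_k-w\|^2\Big)+\frac{\Sigma_b-\Sigma_\delta}{2\omega}\le\frac\omega2\|w-y_0\|^2 .\tag{7}$$

Set $\lambda_0=2\omega/\sigma$, and let $w$ be the $\lambda$-weighted mean of $y_0,\dots,y_n$. Since the algorithm has not stopped, $\langle g_i-g_j,y_i-y_j\rangle\ge\sigma\|y_i-y_j\|^2$ for all $i,j$. Summing these inequalities with weights $\lambda_i\lambda_j$ yields
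$$\sum_{k=0}^n\lambda_k\big(\langle g_k,y_k-w\rangle-\sigma\|y_k-w\|^2\big)\ge0 .$$
With $t=\|w-y_0\|$, the first sum in (7) is therefore at least $\lambda_0(\sigma t^2-Gt)$. It follows that
$$\Sigma_b-\Sigma_\delta\le\omega^2\big(4Gt/\sigma-3t^2\big)\le\tfrac43\kappa^2G^2 .$$

Next, $\nabla F_{k+1}(y_k)=g_k+\delta_k/\rho$ has norm at most $\|b_k\|+2\|\delta_k\|$. Corollary 1 thus gives $\|\delta_{k+1}\|^2\le(\|b_k\|^2+\|\delta_k\|^2)/20$, and also $\|\delta_1\|\le G/10$. Since $\rho\le2$,
$$\Sigma_\delta\le G^2/100+(\Sigma_b+\Sigma_\delta)/10 .$$
The last two displays imply $\Sigma_b+\Sigma_\delta\le2\kappa^2G^2$. The lemma follows because $\lambda_n\|g_n\|^2\le2(\Sigma_b+\Sigma_\delta)$. $\blacksquare$

**Theorem 2.** *If $G/\epsilon\ge\kappa^2$, a deterministic algorithm solves (1) with $O((\kappa\ell)^{2/3}+\sqrt\kappa\,\ell)$ gradient queries.*

*Proof.* Run Algorithm 3 with $\omega=L/Q$, where $Q=\min\{\kappa,(\kappa\ell)^{2/3}\}$. By Lemma 2, it stops within $O(\kappa\ell/Q)$ iterations. Each subproblem has presumed condition number at most $2Q$. Each iteration therefore costs $O(\sqrt Q)$ queries, except that the last may cost $O(Q)$. The total is $O(\kappa\ell/\sqrt Q+Q)$. $\blacksquare$

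Without the assumption $G/\epsilon\ge\kappa^2$, the same proof applies with $\ell+\log\kappa$ in place of $\ell$.

## 4 A matching lower bound

We prove the lower bound for an easier problem. Call a set of at most $m$ points an *$m$-lineup* if it contains a witness. The algorithm must output an $\epsilon$-stationary point or an $m$-lineup, so $m=2$ is problem (1).

The adversary answers with an affine vector field that is not a gradient field. Afterwards it builds a smooth function that agrees with all of its answers.

### 4.1 Disguising a vector field as a gradient

We use the following interpolation theorem (Le Gruyer, 2009; Taylor et al., 2017). Let values $h(x)\in\mathbb R$ and vectors $g(x)\in\mathbb R^d$ be given on a finite set $X\subset\mathbb R^d$. They are the values and gradients of a $\Lambda$-smooth function on $\mathbb R^d$ if and only if, for all $u,v\in X$,
$$h(u)-h(v)\ge\tfrac12\langle g(u)+g(v),u-v\rangle+\tfrac1{4\Lambda}\|g(u)-g(v)\|^2-\tfrac\Lambda4\|u-v\|^2 .\tag{8}$$

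A field $g$ is *cyclically monotone* on $Y$ if $\sum_i\langle g(z_i),z_{i+1}-z_i\rangle\le0$ for every cycle of distinct points $z_i\in Y$.

**Lemma 3.** *Let $|X|\le n$, let $g:X\to\mathbb R^d$ be $\beta$-Lipschitz with $\beta>0$, and suppose $g$ is cyclically monotone on $Y\subset X$. Then there is a $5\beta n$-smooth function $h$ with $\nabla h=g$ on $X$ and*
$$h(u)\ge h(v)+\langle g(v),u-v\rangle\quad\text{for all }u,v\in Y .$$

*Proof.* Give the directed edge from $v$ to $u$ the weight $\langle g(v),u-v\rangle-c(u,v)$. Here $c(u,v)=0$ if $u,v\in Y$, and $c(u,v)=\frac{\beta n}2\|u-v\|^2$ otherwise. We seek values $h$ such that $h(u)-h(v)$ is at least the weight of each edge. Such values exist if no simple cycle has positive weight.

Consider a path $z_0,\dots,z_k$ with $k\le n$ and increments $\Delta_i=z_{i+1}-z_i$. Lipschitz continuity gives
$$\sum_i\langle g(z_i)-g(z_0),\Delta_i\rangle\le\beta\sum_{j<i}\|\Delta_j\|\|\Delta_i\|\le\frac{\beta n}2\sum_i\|\Delta_i\|^2 .$$
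So a path with no edge inside $Y$ has weight at most $\langle g(z_0),z_k-z_0\rangle$.

A simple cycle with at most one vertex in $Y$ is a closed path of this kind, so its weight is at most zero. Cut any other simple cycle at its vertices in $Y$. Its weight is at most that of the cycle through those vertices alone, which is at most zero by hypothesis.

The values $h$ therefore exist. They satisfy (8) whenever $\frac\Lambda4-\frac\beta2-\frac{\beta^2}{4\Lambda}\ge\frac{\beta n}2$, and this holds for $\Lambda=5\beta n$. $\blacksquare$

### 4.2 A slow linear system with little rotation

Lemma 3 lets us hide a non-symmetric part of norm $O(1/n)$. The next lemma shows how much such a part can delay a Krylov method. Let $\mathbf e_1$ be the first coordinate vector.

**Lemma 4.** *Let $n\ge1$, $m\ge2$ and $0<\sigma\le1$. There are a real $n\times n$ matrix $A=H+C$ and numbers $b\in[1,2]$ and $q\in[\frac13,1)$ with the following properties.*

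*(a) $A_{ij}=0$ whenever $i>j+1$.*

*(b) $H$ is symmetric with $0\preceq H\preceq5I$. Also $\|C\|\le2/n$, and $x\mapsto Cx$ is cyclically monotone on every set of at most $m$ points.*

*(c) Every $x\in\mathbb R^n$ with $x_n=0$ satisfies $\|(A+\sigma I)x-b\,\mathbf e_1\|\ge\sigma q^n$.*

*(d) $\sigma\ge\max\{(1-q)^2,\ (1-q)^{2-2/m}n^{-1/m}\}$.*

*Proof.* Let $\vartheta=n^{-1/2}$. For $|\zeta|\le1$ with $\zeta\ne1$, define
$$P(\zeta)=\frac\vartheta{1-\zeta}+\frac{1-\zeta}{1-\zeta+\vartheta}=1+\frac{\vartheta^2}{(1-\zeta)(1-\zeta+\vartheta)} .$$
The first expression shows that $\operatorname{Re}P>0$. The second shows that $|P-1|\le\vartheta^2/|1-\zeta|^2$. Using the principal power, set
$$\alpha(\zeta)=-\frac{(1-\zeta)^2}\zeta\,P(\zeta)^{2/m}.$$
The function $\zeta\alpha(\zeta)$ is bounded and analytic in the unit disc, and it is real on the real axis. Hence $\alpha(\zeta)=\sum_{j\ge-1}\alpha_j\zeta^j$ with real coefficients.

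Let $A_\infty=(\alpha_{j-i})_{i,j\ge1}$ be the Toeplitz operator with symbol $\alpha$, and let $A$ be its leading $n\times n$ block. This gives (a).

*Proof of (b).* A Toeplitz matrix $\mathsf T$ with bounded symbol $\chi$ has norm at most $\sup|\chi|$. For complex $z$ it satisfies
$$z^*\mathsf Tz=\frac1{2\pi}\int_0^{2\pi}\chi(e^{\mathrm it})\Big|\sum_jz_je^{-\mathrm ijt}\Big|^2dt .\tag{9}$$
On the unit circle $\alpha=|1-\zeta|^2P^{2/m}$. Thus $|\arg\alpha|\le\pi/m$ and $|\alpha|\le4+\vartheta^2\le5$. Writing $P=\varrho e^{\mathrm i\varphi}$ with $|\varphi|\le\pi/2$, we have
$$|\operatorname{Im}P^{2/m}|\le\frac\pi m\max\{1,\varrho\}\,|\sin\varphi|\le\frac\pi m|P-1| .$$
Therefore $|\operatorname{Im}\alpha|\le\pi/(mn)$.

Let $C$ be the $n\times n$ Toeplitz matrix with symbol
$$\chi=\cot(\pi/m)\,|\operatorname{Im}\alpha|+\mathrm i\operatorname{Im}\alpha .$$
It is real, because $\chi(\bar\zeta)=\overline{\chi(\zeta)}$. Its norm is at most $\sup|\operatorname{Im}\alpha|/\sin(\pi/m)\le2/n$. The symbol $\alpha-\chi$ of $H=A-C$ takes values in $[0,5]$, which gives the claim about $H$.

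By (9), $z^*Cz$ always lies in the sector of half-angle $\pi/m$ about the positive real axis. Take a cycle $z_1,\dots,z_k$ with $k\le m$, and let $\hat z_j$ be its unitary discrete Fourier transform. Then
$$\sum_i\langle Cz_i,z_i-z_{i+1}\rangle=\sum_{j=1}^{k-1}\operatorname{Re}\big[(1-e^{-2\pi\mathrm ij/k})\,\hat z_j^*C\hat z_j\big].$$
The first factor has argument at most $\pi/2-\pi/k$ in absolute value. Since $\pi/m\le\pi/k$, every term is non-negative.

*Proof of (c) and (d).* Along $(0,1)$, the function $\alpha$ tends to $-\infty$ at $0$ and to $0$ at $1$. Choose $q$ with $\alpha(q)=-\sigma$. Since $P(q)\ge\max\{1,\vartheta/(1-q)\}$, we obtain (d). We also obtain $(1-q)^2\le\sigma q\le q$, so $q\ge1/3$.

The sequence $x^\star=(q^j)_{j\ge1}$ satisfies $(A_\infty+\sigma I)x^\star=b\,\mathbf e_1$, where $b=-\alpha_{-1}=P(0)^{2/m}\in[1,2]$. Let $x_n=0$, and pad $x$ with zeros. By (a), the residual of $x$ is the same for $A$ and $A_\infty$. By (9), $\langle z,A_\infty z\rangle\ge0$ for all real $z$. Hence the norm of the residual is
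$$\|(A_\infty+\sigma I)(x-x^\star)\|\ge\sigma\|x-x^\star\|\ge\sigma q^n .\qquad\blacksquare$$

### 4.3 The complexity bound

**Theorem 3.** *Let $\kappa\ge16$, $G/\epsilon\ge\kappa^2$ and $m\ge2$. Suppose a deterministic algorithm makes at most $n$ gradient queries and, on every instance in some dimension $d\ge2n$, outputs an $\epsilon$-stationary point or an $m$-lineup. Then, for an absolute constant $c>0$,*
$$n\ge c\Big(\sqrt\kappa\,\ell+\kappa^{\frac m{2m-1}}\,\ell^{\frac{2m-2}{2m-1}}\Big).$$
*For $m=2$ this matches Theorem 2.*

*Proof.* By translating and scaling, we may assume that the starting point is $0$, that $L=16$ and that $G=2$. Then $\sigma=16/\kappa\le1$. Take $A,H,C,b,q$ from Lemma 4. For a matrix $U$ with orthonormal columns $u_1,\dots,u_n$, define
$$g(z)=\sigma z+UAU^{T}z-b\,u_1 .$$

We choose $U$ while the algorithm runs, padding the run to exactly $n$ queries. On receiving the query $z_j$, choose a unit vector $u_j$ orthogonal to $z_1,\dots,z_j$ and to $u_1,\dots,u_{j-1}$. Then $U^Tz_j$ is supported on the first $j-1$ coordinates. By Lemma 4(a), $g(z_j)$ depends only on $u_1,\dots,u_j$, so we can return it as the answer.

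Let $X$ be the set of queries. By our convention it contains $0$ and the output set $Y$. Apply Lemma 3 to the field $z\mapsto UCU^Tz$ with $\beta=2/n$. This gives a $10$-smooth function $h$. Define
$$f(z)=\frac\sigma2\|z\|^2-b\langle u_1,z\rangle+\frac12\langle U^Tz,HU^Tz\rangle+h(z).$$
The function $f$ is $16$-smooth, $\nabla f=g$ on $X$, and $\|\nabla f(0)\|=b\le2$. So $f$ is a valid instance, and on it the algorithm makes the same queries and gives the same output.

For $u,v\in Y$,
$$B(u,v)=\tfrac12\langle U^T(u-v),HU^T(u-v)\rangle+h(u)-h(v)-\langle\nabla h(v),u-v\rangle\ge0 .$$
The output is therefore not a lineup, and it must be an $\epsilon$-stationary point $z\in X$. By Lemma 4(c),
$$2e^{-\ell}=\epsilon\ge\|U^Tg(z)\|\ge\sigma q^n .$$
Since $\kappa\le e^{\ell/2}$, this gives $q^n\le e^{-\ell/2}$. As $\log(1/q)\le3(1-q)$, we conclude that $1-q\ge\ell/(6n)$. Substituting in Lemma 4(d) yields
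$$\frac{576}\kappa\ge\max\big\{\ell^2n^{-2},\ \ell^{2-2/m}n^{-2+1/m}\big\},$$
which rearranges to the claim. $\blacksquare$

The function $h$ depends on where the algorithm queries. It places its negative curvature between those points, which is where the random probes of Theorem 1 look.

## 5 Incorporating gradient noise

With noise, scores can only be estimated. Estimating each of $T$ scores to accuracy $a$ would cost $T\nu^2/a^2$ queries. We avoid this product by noting that when positive scores are rare, they must be large, and large scores are cheap to detect. The resulting dyadic search is a version of Levin's work investment strategy (see Berman et al., 2014).

**Lemma 5.** *Suppose we can draw independent candidates with score $Z$, and can estimate the score of a candidate without bias and with variance $O(\nu^2)$ in $O(1)$ queries. Let $a>0$ and $T\ge1$. There is a procedure that uses $O((T+\nu^2/a^2)\log^2(2T))$ queries and, with probability at least $0.98$, satisfies both of the following.*

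*(i) Any candidate it returns has positive score.*

*(ii) If $\mathbb E\min\{Z_+,Ta\}\ge a$, it returns a candidate.*

*Proof.* Let $J=\lceil\log_2T\rceil+2$, and let $t_j=2^{j-2}a$ for $1\le j\le J$. For each $j$, draw $\lceil10Jt_j/a\rceil$ candidates. Estimate each score with error less than $t_j/2$ by a median of means, using $O(J(1+\nu^2/t_j^2))$ queries. Return any candidate whose estimate is at least $t_j/2$. Summing over $j$ gives the stated cost.

There are $O(JT)$ candidates, so all estimates meet their tolerance with probability at least $0.99$. This proves (i).

For (ii), note that
$$\min\{Z_+,Ta\}\le\frac a2+\sum_{j=1}^Jt_j\mathbf 1\{Z\ge t_j\}.$$
So some $j$ has $\mathbb P(Z\ge t_j)\ge a/(2Jt_j)$. With probability at least $1-e^{-5}$, round $j$ draws such a candidate, and an accurate estimate accepts it. $\blacksquare$

**Theorem 4.** *With unbiased stochastic gradients of variance at most $\nu^2$, a randomized algorithm solves (1) with probability at least $4/5$ in $\tilde O(\sqrt\kappa+\nu^2/\epsilon^2)$ queries.*

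*Proof.* Call Shrink repeatedly, as in Theorem 1. The total number of epochs is at most $N=\lceil\ell\rceil\sum_sK_s=O(\ell S^3)$. Set $M=10N$. In every call $a_s=\Omega(\epsilon/S^2)$, so each $T_s$, and the total cost of all epochs, is $\tilde O(\sqrt\kappa+\nu^2/\epsilon^2)$.

Consider an epoch with parameters $a,r,T$, and condition on the past. Apply Doob's $L^2$ inequality to the two maxima in (3). With our choice of $\eta$, this gives
$$\mathbb E[W-LD^2]\le\big(\tfrac12+1+4+2\big)D\nu\sqrt T\le\frac{8\nu r}{\sqrt T}\le\frac{ar}{200M}.$$
Here $W\ge LD^2$ and $LD^2\le ar/200$. By Markov's inequality, the epoch is accurate with probability at least $1-1/M$. So all epochs are accurate with probability at least $0.9$, and then Proposition 1 applies to every call.

It remains to handle a stall. First apply Lemma 5 to random probes, with parameters $a/8$ and $O(T)$. Two queries estimate $\psi$ with variance $O(\nu^2)$, and by Proposition 1(a) we can choose the second parameter so that the truncation has no effect. If the search returns a probe, output it. If it returns nothing, then, barring its failure, $\mathbb E\psi_+\le a/8$.

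In that case apply Lemma 5 to a uniform element of $\mathcal X$, with parameters $a/4$ and $|\mathcal X|\le2T$. Since $\|w-x\|\le R+8r\le2R$, one query estimates $\phi(x)$ with variance at most $4\nu^2$. The hypothesis of (ii) holds. Indeed, either some score exceeds the truncation level $|\mathcal X|a/4$ and alone contributes $a/4$, or none does and Proposition 1(b) applies. The search thus returns $x$ with $\phi(x)>0$, and $\{w,x\}$ is a witness by Proposition 1(c).

Both searches cost $\tilde O(\sqrt\kappa+\nu^2/\epsilon^2)$ queries. The total failure probability is at most $0.1+0.02+0.02<1/5$. $\blacksquare$

# Supplementary material

## A Large lineups approach the accelerated rate

The exponent in Theorem 3 tends to $1/2$ as $m$ grows. We show that the optimal exponent does too, by applying accelerated proximal iterations (Lin et al., 2015) recursively.

We use the following consequence of Proposition 4 of Schmidt et al. (2011). Let $\varphi$ be $\omega$-smooth and $\mu$-strongly convex, and run AGD on it with gradient errors of norm at most $\delta$. Then its iterates $z_k$ satisfy
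$$\varphi(z_k)-\min\varphi\le4\big(1-\sqrt{\mu/\omega}\big)^k\big(\varphi(z_0)-\min\varphi\big)+16\,\omega\delta^2/\mu^2 .\tag{10}$$

**Proposition 2.** *For all sufficiently large $m$, a deterministic algorithm finds an $\epsilon$-stationary point or an $m$-lineup with $m^{O(1)}\kappa^{1/2+O(\log\log m/\log m)}\,\ell$ gradient queries.*

*Proof.* We construct a procedure that starts at $y_0$ with $\|\nabla f(y_0)\|\le G$ and finds either an $m$-lineup or a point with gradient norm at most $G/10$. Let $N(\kappa)$ be its worst-case cost over presumed condition numbers at most $\kappa$. For $\kappa\le m$, Corollary 1 gives $N(\kappa)=O(m)$.

For $\kappa>m$, set $\omega=m\sigma$ and $\delta=G/(400m)$. Let $p$ be a point with $\|p-y_0\|=O(G/\sigma)$. The function $f+\frac\omega2\|\cdot-p\|^2$ has presumed condition number at most $2\kappa/m$, and its gradient at $y_0$ has norm $O(mG)$. So $O(\log m)$ recursive calls produce either a lineup, which we output, or a point $y(p)$ with
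$$\|\nabla f(y(p))+\omega(y(p)-p)\|\le\delta .$$
Run AGD from $y_0$ with constants $\omega$ and $\mu=\sigma/2$, answering its query at $p$ with $\nabla f(y(p))$. Let $Y$ consist of $y_0$ and the points $y(p)$ produced so far.

Suppose that $Y$ contains no witness. Then
$$\tilde f(x)=\max_{y\in Y}\Big\{f(y)+\langle\nabla f(y),x-y\rangle+\frac\sigma2\|x-y\|^2\Big\}$$
is $\sigma$-strongly convex and has subgradient $\nabla f(y)$ at each $y\in Y$. Its Moreau envelope $\varphi(p)=\min_x\{\tilde f(x)+\frac\omega2\|x-p\|^2\}$ is $\omega$-smooth and $\sigma/2$-strongly convex, and $\varphi(y_0)-\min\varphi\le G^2/(2\sigma)$. Moreover, $\nabla f(y)=\nabla\varphi(y+\nabla f(y)/\omega)$ for $y\in Y$. Hence each of our answers is within $\delta$ of $\nabla\varphi(p)$.

By (10), the next query of AGD lies within $O(G/\sigma)$ of $y_0$. Also, after $k=O(\sqrt m\log m)$ steps, (10) gives $\|\nabla\varphi(z_k)\|\le G/20$, and so $\|\nabla f(y(z_k))\|\le G/10$.

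The procedure checks both conclusions. If either fails, it outputs $Y$, which must contain a witness. For large $m$ we have $|Y|=O(\sqrt m\log m)\le m$, so $Y$ is an $m$-lineup. The cost satisfies
$$N(\kappa)\le O(\sqrt m\log^2m)\,N(2\kappa/m).$$
Unrolling this recursion, and repeating the procedure $O(\ell)$ times, proves the proposition. $\blacksquare$
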